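# The Minimax Regret of Low-Rank Bandit Learning with Batched Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the regret bound of Fan, Wang, Yang and Ye (2023) for batched low-rank contextual bandits can be improved. Let $r$ be the rank, $\kappa$ the Frobenius bound on the contexts, $\phi$ the compatibility constant, and $D=\kappa^2/\phi^2$. With $O(\log T)$ batches their bound is $\tilde O(r^2D^2)$. The dimension appears in it only through logarithms, but their assumptions force $D$ to exceed the side length of the matrix. We work with Gaussian noise and the nuclear-norm form of compatibility, which is all that their proof needs. For $L$ batches and a long horizon $T$, we show that the minimax regret is
$$\tilde\Theta\big(W^{1-1/L}\,T^{1/L}\big),\qquad W=r^2D^{3/2}.$$
Thus the factor $r^2$ is necessary, while $(\kappa/\phi)^4$ can be reduced to $(\kappa/\phi)^3$ and no further. The exponent $3$ is also sharp under their stronger Frobenius form of compatibility. The upper bound rests on a new estimator of linear functionals of a low-rank matrix, which allows any compatible design and needs no signal strength.

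## 1 Introduction

In personalized medicine and recommendation, a user is often described by a matrix, and responses arrive in batches. Fan et al. (2023) model this as a contextual bandit in which each arm has a $d_1\times d_2$ parameter of rank at most $r$. With $O(\log T)$ batches they prove the regret bound $O(r^2\log(d_1d_2)(\log^2T+\log(d_1d_2)))$, and they highlight its logarithmic dependence on the dimension. They give no lower bound for this model.

The constant $C_3$ in their theorem contains the factor $D^2$. A trace computation (Lemma 4.1) shows that their assumptions imply $D\ge16(d_1+d_2-1)$. So the cost of high dimension is carried by $D$, and the question is which power of $D$ is needed.

Answering it involves three difficulties.

- (a) The estimation error can be large in norm for every estimator, so an improvement must avoid bounding the reward error by Hölder's inequality.
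- (b) Compatibility holds only at the unknown parameter. Its singular vectors may be impossible to recover, so one cannot linearize around an estimate of them.
- (c) In a lower bound, contexts near the decision boundary directly measure the quantity that must stay hidden.

### 1.1 Main Contributions

- **Lower bound.** For long horizons, every $L$-batch policy has regret $\Omega(W^{1-1/L}T^{1/L}/\log^2(2r))$. Even fully sequential policies have regret $\Omega(W/\log^2(2r))$ (Theorem 4.2).
- **Matching policy.** For Gaussian noise we attain this rate up to logarithms, in every dimension (Theorem 4.3). With $O(\log T)$ batches this gains a factor $\sqrt D$ over Fan et al., apart from logarithms.
- **A fourth-root estimation bound.** Suppose a design has compatibility constant one and total squared norm $G$. Then every linear functional can be estimated with error $\tilde O((rG)^{1/4})$ (Proposition 5.2). The bound obtained through Hölder's inequality is $\tilde O(G^{1/2})$.

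### 1.2 Related Work

The margin and arm optimality framework, and the two-stage arm selection that we use, come from Goldenshluger and Zeevi (2013) and Bastani and Bayati (2020). Lower bounds for sparse vectors appear in Li et al. (2021) and Liu and Song (2025). Geometric grids, and the idea of choosing a hard instance for each grid point, come from Perchet et al. (2016) and Gao et al. (2019).

For low-rank bandits, Li et al. (2022) give a $T^{2/3}$ upper bound under a restricted eigenvalue condition. Lu et al. (2021), Jang et al. (2024) and Liu et al. (2026) prove lower bounds that are polynomial in $T$ for sequential policies. Those bounds concern models without a margin condition and do not apply here.

In statistics, Zhu (2019) and Chernozhukov et al. (2023) show that weak factors obstruct the estimation of entries and other linear functionals. Cai and Guo (2017) prove related results for sparse regression, and Carpentier and Nickl (2015) study low-rank detection. Our priors use the moment matching method of Lepski et al. (1999) and Cai and Low (2011). Splitting a Gaussian observation into independent copies is also classical. We know of no earlier result giving the rate $(rG)^{1/4}$ or the regret exponent $3/2$.

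### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. The nuclear, operator and Hilbert–Schmidt norms are $\|\cdot\|_N$, $\|\cdot\|_{op}$ and $\|\cdot\|_{HS}$. The matrix units are $E_{ij}$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ are absolute and may change between occurrences.

For a matrix $\Theta$ with compact singular value decomposition $U\Sigma V^\top$, put
$$\Delta_\perp=(I-UU^\top)\Delta(I-VV^\top),\qquad \Delta_\parallel=\Delta-\Delta_\perp .$$
The *tangent space* of $\Theta$ is $\{\Delta:\Delta_\perp=0\}$. Its *cone* is $\{\Delta:\|\Delta_\perp\|_N\le3\|\Delta_\parallel\|_N\}$. If $\Theta$ has rank at most $r$, then on its cone
$$\|\Delta\|_N\le4\|\Delta_\parallel\|_N\le4\sqrt{2r}\,\|\Delta_\parallel\|.\tag{1}$$
A *design* is a list of matrices $A_i$, with observation operator $\mathcal A\Theta=(\langle A_i,\Theta\rangle)_i$.

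## 2 Preliminaries

### 2.1 Low-Rank Contextual Bandit

The contexts $X_1,\dots,X_T\in\mathbb R^{d_1\times d_2}$ are i.i.d., and there are $K\ge2$ arms. Pulling arm $k$ at time $t$ yields $\langle X_t,\Theta_k\rangle+\varepsilon_t$. The noises are i.i.d. $N(0,\sigma^2)$ and independent of the contexts. The regret of a policy $\pi$ is
$$\mathrm{RG}(T,L)=\sum_{t=1}^T\mathbb E\Big[\max_k\langle X_t,\Theta_k\rangle-\langle X_t,\Theta_{\pi_t}\rangle\Big].$$

### 2.2 Batched Feedback Structure

As in Fan et al., the agent fixes a grid $0=t_0<t_1<\dots<t_L=T$ in advance. A decision in $(t_l,t_{l+1}]$ may use all contexts seen so far and private randomness, but only the rewards up to time $t_l$. The case $L=T$ is the sequential problem.

## 3 Algorithm

The policy uses the constants of Section 4. Put $L'=\min(L,\lceil\log T\rceil)$ and $\alpha=(T/W)^{1/L'}$.

**Batch allocation.** Batch $l$ has length $n_l=\lceil C_0W\alpha^l\log^5T\rceil$, where $C_0$ is a large constant. The process stops at time $T$, after at most $L'$ batches.

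**Estimation.** After batch $l$, compute $\hat\Theta_{k,l}$ from that batch's observations of arm $k$. The estimator is that of Proposition 5.2, scaled as in Appendix B.

**Two-stage sampling.** In batch $1$, draw arms uniformly at random. In batch $l+1$, form the candidate set
$$\Pi_t=\big\{k:\langle X_t,\hat\Theta_{k,1}\rangle\ge\max_j\langle X_t,\hat\Theta_{j,1}\rangle-h/2\big\},$$
and pull the arm in $\Pi_t$ that maximizes $\langle X_t,\hat\Theta_{k,l}\rangle$.

## 4 Theoretical Results

**Assumption 1 (Parameter set).** We have $\|X_t\|\le\kappa$, $\operatorname{rank}\Theta_k\le r$ and $\kappa\|\Theta_k\|_N\le R_{\max}$.

**Assumption 2 (Margin condition).** For $j\ne k$ and $\gamma>0$, we have $\mathbb P(0<|\langle X,\Theta_k-\Theta_j\rangle|\le\gamma)\le C_mR_{\max}\gamma$.

**Assumption 3 (Arm optimality).** Each arm is suboptimal or optimal. A *suboptimal* arm is almost surely worse than the best arm by more than $h$. An *optimal* arm $k$ is one for which the region $\mathcal U_k$ where it beats all others by more than $h$ has probability at least $p_*$.

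**Assumption 4 (Compatibility condition).** Each arm has a region $\mathcal V_k$ of probability at least $p_*$, equal to $\mathcal U_k$ for optimal arms, such that on the cone of $\Theta_k$
$$\|\Delta\|_N^2\le\frac{2r}{\phi^2}\,\mathbb E[\langle X,\Delta\rangle^2\mid X\in\mathcal V_k].\tag{N}$$

Fan et al. state Assumption 4 with the inequality
$$\|\Delta_\parallel\|^2\le\frac1{16\phi^2}\,\mathbb E[\langle X,\Delta\rangle^2\mid X\in\mathcal V_k],\tag{F}$$
which implies (N) by (1). The proof of their low-rank tail inequality needs only (N), the matrix analogue of their condition for sparse vectors. We treat both forms. Their entrywise bound on the contexts holds with $x_{\max}=\kappa$.

Recall that $D=\kappa^2/\phi^2$ and $W=r^2D^{3/2}$.

**Lemma 4.1.** *Assumptions 1–4 imply $d_1+d_2-1\le2rD$. Under (F), they imply $16(d_1+d_2-1)\le D$.*

*Proof.* By Assumption 3, some $\Theta_k$ is nonzero. Its tangent space has dimension at least $d_1+d_2-1$. Sum (N) or (F) over an orthonormal basis of this space and use $\|X\|\le\kappa$. ∎

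**Theorem 4.2 (Lower bound).** *Let $K=2$, $\sigma=R_{\max}=1$, $C_m=4$, $h=1/8$ and $p_*=1/3$. Suppose that $D\ge Cr^2$ and $T\ge T_0:=CW^3$. For every $L\le T$ and every policy, some instance satisfying Assumptions 1–4 has*
$$\mathrm{RG}(T,L)\ge\frac{c\,W}{\log^2(2r)}\Big(\frac T{T_0}\Big)^{1/L}.$$
*If $T\ge T_0^L$, then $T/T_0$ may be replaced by $T/W$. If the instance must satisfy (F), both bounds hold after division by $r$.*

The instance chooses the dimension, and the policy may know the context distribution. Since Gaussian noise is subgaussian, the theorem also applies to the noise class of Fan et al.

For $r=1$, the instances satisfy (F) and have size $d\times d$ with $D\asymp d$, the smallest order that Lemma 4.1 allows. Their regret is at least of order $d^{3/2}$, even when $L=T$.

**Theorem 4.3 (Upper bound).** *Suppose that Assumptions 1–4 hold, $D\ge1$ and $T\ge\max(W,3)$. For all $d_1,d_2$ and $L$, the policy of Section 3 satisfies*
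$$\mathrm{RG}(T,L)\le C'\,W\,(T/W)^{1/L}\log^6T,$$
*where $C'$ and $C_0$ depend only on $K,\sigma,R_{\max},C_m,h,p_*$.*

Under the conditions of Theorem 4.2, the two bounds match up to logarithms if $T\ge T_0^L$. They also match if $L\ge\log T_0$, which covers $L\ge\log T$. In that case the minimax regret is $\tilde\Theta(r^2\kappa^3/\phi^3)$. Under (F) it lies between $r\kappa^3/\phi^3$ and $r^2\kappa^3/\phi^3$, up to logarithms.

## 5 Proof Sketch

### 5.1 Hiding One Entry

The hard designs measure $\Theta_{11}$ only through its difference with a small multiple of the trace of a large block. This is consistent with compatibility, because the identity matrix is far from low rank. However, a *random* low-rank block can have a large trace and remain undetectable.

Index rows and columns by $\{0,1\}\cup\mathcal B$, and put $\mathcal Q(\Delta)=\Delta_{00}^2+\|\mathcal A\Delta\|^2$.

**Proposition 5.1.** *Let $D\ge Cr^2$. There exist a design, numbers $\theta_0$ and $\gamma>0$, and priors $\mu_0,\mu_1$ on matrices of rank at most $r$ with the following properties.*

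1. *Each $A_i$ has zero $(0,0)$ entry and norm at least $1$, and $G:=\sum_i\|A_i\|^2\le D/256$.*
2. *For $\xi\sim N(0,I)$, the laws of $\mathcal A\Theta+\xi$ under $\mu_0$ and $\mu_1$ are within $1/4$ in total variation.*
3. *We have $\Theta_{11}-\theta_0\in[-3\gamma,-\gamma]$ under $\mu_0$, and $\Theta_{11}-\theta_0\in[\gamma,3\gamma]$ under $\mu_1$. Under both, $\Theta_{00}=0$ and $G\|\Theta\|_N^2\lesssim W$.*
4. *The number $w=G\gamma^2$ satisfies $cW/\log^2(2r)\le w\le W$.*
5. *On the cones of $E_{00}$ and of every matrix in the two supports, $\|\Delta\|_N^2\le128r\,\mathcal Q(\Delta)$.*

*If the lower bound on $w$ is divided by $r$, the inequality in 5 can be strengthened to $\|\Delta_\parallel\|^2\le4\mathcal Q(\Delta)$.*

### 5.2 A Tail Inequality for Linear Functionals

**Proposition 5.2.** *Let $y=\mathcal A\Theta+\xi$ with $\xi\sim N(0,I_n)$ and $\sum_i\|A_i\|^2\le G$, where $G\ge r$. Let $B\ge1$, $\delta\le1/2$ and $\ell=\log(n(d_1+d_2)GB/\delta)$. There is a randomized estimator $\hat\Theta$, depending only on $(y,\mathcal A,r,G,B,\delta)$, with the following property.*

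*Suppose that $\operatorname{rank}\Theta\le r$, $\|\Theta\|_N\le B$, and $\|\Delta\|_N\le\|\mathcal A\Delta\|$ on the cone of $\Theta$. Then for each fixed matrix $x$, with probability at least $1-\delta$,*
$$|\langle x,\hat\Theta-\Theta\rangle|\le C(rG)^{1/4}\ell^{5/2}\|x\|.$$

Put $H=\sqrt{rG}$. We split the factors of $\Theta$ into a head, where the design is heavy, and a tail. The head has $O(H)$ coordinates and can be enumerated. Given the head, the mean of $y$ is linear in the tail apart from a quadratic remainder. We locate this remainder within a list of $e^{\tilde O(H)}$ vectors.

Each choice of head and remainder turns the tail into an affine function of the data. We select one such function using independent copies of $y$, and apply it to fresh copies. The remaining noise can be large in norm, but it is small in each fixed direction.

### 5.3 Cumulative Regret up to Time $T$

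By Proposition 5.2, $n$ samples give squared reward error $\tilde O(W/n)$. The margin condition turns this into regret $\tilde O(W/n)$ per round.

Conversely, Proposition 5.1 hides an entry at scale $\epsilon=\sqrt{w/n}$. We add a context of probability $\epsilon$ whose best arm depends on that entry. Over $n$ rounds this context supplies information of order $n\epsilon^3$, which is negligible for $n\ge T_0$. Each round then costs order $w/n$, and the best grid is geometric.

## 6 Conclusions

For long horizons, the difficulty of this problem is governed by $r^2(\kappa/\phi)^3$. Since $\kappa/\phi$ must grow with the dimension, the worst-case regret is polynomial in the dimension.

Our results have limitations. The upper bound requires Gaussian noise of known variance, uses an exponential-time estimator, and has more logarithmic factors than the bound of Fan et al. Under (F), a factor $r$ separates our bounds. For $L<T$, the lower bound treats predetermined grids. We do not know whether a polynomial-time policy can attain the exponent $3$.

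## Appendix A. Proof of Theorem 4.2

Rescale so that $\kappa=1$. Let $R$ be the worst-case regret of the policy, and take the objects of Proposition 5.1.

**Instances.** Fix an integer $n\ge T_0$, taking $T_0$ to be an integer. Put $\omega=\sqrt{G/n}$ and $\epsilon=\omega\gamma=\sqrt{w/n}$. Let $\Theta_1=E_{00}$ and $\Theta_2=\omega\Theta$, with $\Theta\sim(\mu_0+\mu_1)/2$. There are two kinds of context.

- With probability $\epsilon$, the context is the *probe* $(\omega\theta_0E_{00}+E_{11})/2$.
- Otherwise it is $(sE_{00}+s'A_i/\|A_i\|)/2$. Here $s,s'$ are independent uniform signs, and $i$ is drawn independently with probability $p_i=\|A_i\|^2/G$.

If the constant in $T_0$ is large, then $\omega\|\Theta\|_N$, $\omega|\theta_0|$ and $\epsilon$ are all at most $1/20$. The gap between the arms lies in $[\epsilon/2,3\epsilon/2]$ at the probe and is at least $1/4$ elsewhere. Hence Assumptions 1–3 hold, and $\mathcal U_1,\mathcal U_2$ consist of the non-probe contexts with $s=1$ and $s=-1$. On either region,
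$$\mathbb E[\langle X,\Delta\rangle^2\mid X\in\mathcal U_k]=\tfrac14\big(\Delta_{00}^2+\|\mathcal A\Delta\|^2/G\big)\ge64\,\mathcal Q(\Delta)/D.$$
Property 5 now gives (N), and its strengthening gives (F).

**Indistinguishability.** Reveal the contexts and both arms' rewards, with independent noises, for $n$ rounds. Only the rewards of arm $2$ depend on $\Theta$.

Replacing its probe rewards by $N(\omega\theta_0/2,1)$ variables costs at most $2n\epsilon^3=2\sqrt{w^3/n}$ in Kullback–Leibler divergence.

Let $N_i$ count the contexts built from $A_i$. There are at most $G$ indices, and $p_i\ge1/G$. By Chebyshev's inequality, $N_i\le4np_i$ for all $i$ except with probability at most $G^2/(9n)$. On that event, the squared coefficients of $\langle A_i,\Theta\rangle$ in the corresponding rewards sum to $N_i/(4np_i)\le1$. These rewards can therefore be simulated from $\langle A_i,\Theta\rangle+\xi_i$.

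By property 2 and Pinsker's inequality, the laws of the revealed data under the two priors are within $1/2$ in total variation.

**The grid.** Take $n=\max(t_l,T_0)$ with $1\le l<L$. A decision at time $t\le t_{l+1}$ uses only rewards from earlier rounds among the first $n$. Given that $X_t$ is the probe, the decision is thus wrong with probability at least $1/4$. Each such round costs at least $\epsilon^2/8$, so
$$R\ge\frac{w\,t_{l+1}}{8\max(t_l,T_0)}.$$
Now remove the probe and take $\Theta_1=-\Theta_2=\pm E_{00}$. These two instances also satisfy the assumptions and cannot be distinguished during the first batch. Hence $R\ge t_1/2$.

With $\varrho=8R/w$, we have shown that $t_1\le W\varrho$ and $t_{l+1}\le\varrho\max(t_l,T_0)$. Since $T\ge T_0$, this forces $\varrho\ge1$, and then
$$T\le\varrho^{L-1}\max(W\varrho,T_0)\le\varrho^LT_0.$$
This proves the first bound.

Finally, suppose that $T\ge T_0^L$. Either $T\le W\varrho^L$, or $L\ge2$ and $\varrho\ge(T/T_0)^{1/(L-1)}\ge T^{1/L}$. In both cases $\varrho\ge(T/W)^{1/L}$. ∎

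## Appendix B. Proof of Theorem 4.3

Rescale so that $\kappa=1$. In this appendix, constants may depend on $K,\sigma,R_{\max},C_m,h,p_*$.

Put $G=8rDK/p_*$, $\delta=1/(KT^3)$ and $\omega_l=\sqrt{n_l/G}$. For arm $k$ in a completed batch $l$, apply Proposition 5.2 to the matrices $X_t/\omega_l$ and the rewards divided by $\sigma$, with $B=\max(1,\omega_lR_{\max}/\sigma)$. Multiply the output by $\sigma/\omega_l$ to obtain $\hat\Theta_{k,l}$, or take $0$ if there are no data. Lemma 4.1 and $T\ge W$ give $\ell\lesssim\log T$.

**Empirical compatibility.** Let $I_{k,1}$ be the rounds of batch $1$ in which arm $k$ is drawn and $X_t\in\mathcal V_k$. For $l\ge2$ and optimal $k$, let $I_{k,l}$ be the rounds of batch $l$ with $X_t\in\mathcal U_k$.

Apply Fact 4 of Appendix D, after whitening, to the i.i.d. matrices $\mathbf 1\{t\in I_{k,l}\}\operatorname{vec}(X_t)\operatorname{vec}(X_t)^\top+(2/G)I$. Except with probability $d_1d_2e^{-cn_l/G}\le\delta$, their average dominates half their mean. Then (N) gives, on the cone of $\Theta_k$,
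$$\frac1{n_l}\sum_{t\in I_{k,l}}\langle X_t,\Delta\rangle^2\ge\frac{2\|\Delta\|_N^2-\|\Delta\|^2}G\ge\frac{\|\Delta\|_N^2}G.$$
Any sample containing $I_{k,l}$ then satisfies the hypothesis of Proposition 5.2.

**Accuracy.** Given the past and the contexts and actions of batch $l$, its noises are i.i.d. Gaussian. Later contexts are independent of them. Take a union bound over arms, batches and later rounds $t$. With probability at least $1-2/T$, all the compatibility events above hold, and every estimator built from a compatible sample satisfies
$$|\langle X_t,\hat\Theta_{k,l}-\Theta_k\rangle|\le\epsilon_l,\qquad \epsilon_l^2\lesssim\frac{G\sqrt{rG}\,\log^5T}{n_l}\lesssim\frac{W\log^5T}{n_l}.$$

For large $C_0$ we have $\epsilon_1\le h/4$. On this event, $\Pi_t$ contains every best arm and no arm with gap above $h$. So it contains only optimal arms, and arm $k$ is pulled whenever $X_t\in\mathcal U_k$. Hence every estimator that the policy uses is accurate.

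**Regret.** On the same event, a mistake in batch $l+1$ has gap at most $2\epsilon_l$. By Assumption 2, its expected cost per round is $O(\epsilon_l^2)$. Therefore
$$\mathrm{RG}(T,L)\lesssim1+n_1+\sum_{l<L'}n_{l+1}\epsilon_l^2\lesssim L'\alpha W\log^5T.$$
Since $\alpha\le e(T/W)^{1/L}$, the theorem follows. ∎

## Appendix C. Proofs of the Supporting Propositions

### C.1 Proof of Proposition 5.1

Write $m=|\mathcal B|$, and let $I_{\mathcal B}$ be the identity on the block $\mathcal B$. Let $r_0$ be a large absolute constant.

#### The case $r<r_0$

**Design.** Take $m=\lfloor D/2000\rfloor$ and $\beta=1/24$. The design consists of

- $E_{0j}$ and $E_{j0}$ for $j\ne0$;
- $E_{1j}$ and $E_{j1}$ for $j\in\mathcal B$;
- $E_{11}-\beta I_{\mathcal B}$.

Property 1 holds, and $G\asymp D$.

**Priors.** Let $\theta=(m/100)^{1/4}$ and $a_\pm=\theta(50+\sqrt{2500\pm\beta})$. For $v$ uniform on $\{\pm m^{-1/2}\}^{\mathcal B}$, let $\mu_1$ and $\mu_0$ be the laws of
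$$\Theta_\pm=(a_\pm e_1+\theta v)(a_\pm e_1\pm\theta v)^\top/a_\pm.$$
Set $\theta_0=(a_++a_-)/2$ and $\gamma=(a_+-a_-)/2\asymp\theta$. Then $w\asymp D^{3/2}$ and $\|\Theta_\pm\|_N\lesssim\theta$, which give properties 3 and 4.

The last measurement equals $a_\pm\mp\beta\theta^2/a_\pm=100\theta$ under both priors. The other nonzero measurements are $(\theta v,\pm\theta v)$. With noise added, their $\chi^2$ divergence from pure noise is
$$\cosh(2\theta^2/m)^m-1\le e^{1/50}-1.$$
The triangle inequality gives property 2.

**Compatibility.** The singular vectors of $\Theta_\pm$ make angles with $e_1$ whose sines are at most $1/99$. Hence $\Delta_\parallel$ is within $\frac2{99}\|\Delta\|$ of the restriction of $\Delta$ to row $1$ and column $1$. That restriction has norm at most $\sqrt{\mathcal Q(\Delta)}+\beta\|\Delta\|_N$. On the cone, (1) with rank one gives
$$\|\Delta_\parallel\|\le\sqrt{\mathcal Q(\Delta)}+4\sqrt2\,\big(\beta+\tfrac2{99}\big)\|\Delta_\parallel\|\le\sqrt{\mathcal Q(\Delta)}+\tfrac12\|\Delta_\parallel\|.$$
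For $E_{00}$, the bound $\|\Delta_\parallel\|^2\le\mathcal Q(\Delta)$ is immediate. This proves the stronger form of property 5, and (1) gives the weaker form.

#### The case $r\ge r_0$

**Design.** Take $m=\lfloor\sqrt{D/512}\rfloor\ge512r$. Take $\beta=1/24$, or $\beta=1/(24\sqrt r)$ for the stronger form of property 5. The design consists of $E_{11}-\beta I_{\mathcal B}$ and an orthonormal basis of $\{E_{00},E_{11},I_{\mathcal B}\}^\perp$. Again property 1 holds and $G\asymp D$.

**Compatibility.** Put $E_\beta=\beta E_{11}+I_{\mathcal B}/m$ and $s=\langle I_{\mathcal B},\Delta\rangle$. Then
$$\mathcal Q(\Delta)=\|\Delta-sE_\beta\|^2,\qquad |s|\le\|\Delta\|_N.$$
For the tangent space of any matrix of rank at most $r$, it follows that
$$\|\Delta_\parallel\|_N\le\sqrt{2r\mathcal Q(\Delta)}+\big(\sqrt2\beta+\sqrt{2r/m}\big)\|\Delta\|_N,$$
$$\|\Delta_\parallel\|\le\sqrt{\mathcal Q(\Delta)}+\big(\beta+m^{-1/2}\big)\|\Delta\|_N.$$
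On the cone, (1) shows that the last term of the first inequality is at most half its left side. With the smaller $\beta$, the same is true of the second. This gives both forms of property 5.

**Priors.** Let $q=\lceil\log_{10}(8r)\rceil$. Bernstein's inequality states that $|p'(0)|\le q\sup_{[-1,1]}|p|$ for polynomials of degree at most $q$. By the Hahn–Banach and Riesz theorems, the functional $p\mapsto p'(0)/q$ is represented by a signed measure on $[-1,1]$ of total variation at most $1$ and total mass $0$.

Add a common atom at $0$ to its positive and negative parts to obtain probability measures $\nu_1,\nu_0$. Their means differ by $1/q$, and their moments of orders $2,\dots,q$ agree.

Let $\theta^2=m/400$. With independent $t_j\sim\nu_i$ and uniform $g_j\in\{\pm1\}^{\mathcal B}$, set
$$\Theta=\theta\sum_{j=1}^{r-1}t_j\big(\beta E_{11}+g_jg_j^\top/m\big).$$
This matrix has rank at most $r$ and nuclear norm at most $2r\theta$. Since $\mathcal AE_\beta=0$, the design observes exactly $\sum_jZ_j$, where $Z_j=\theta t_j(g_jg_j^\top-I_{\mathcal B})/m$.

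**Total variation.** For two independent summands, $\langle Z,Z'\rangle=tt'Y/400$ with $Y=\langle g,g'\rangle^2/m-1$. Here $\mathbb EY=0$ and $\mathbb Ee^{|Y|/4}\le e^{1/4}\sqrt2<2$.

Let $f_i$ be the density of $Z+\xi$ under $\nu_i$, relative to the law of $\xi$. Expanding $\mathbb Ee^{\langle Z,Z'\rangle}$ gives
$$\mathbb E(f_1-f_0)^2(\xi)=\sum_{j\ge1}\frac{\mathbb EY^j}{400^jj!}\Big(\int t^j\,d(\nu_1-\nu_0)\Big)^2\le8\sum_{j>q}100^{-j}\le100^{-q}.$$
The term $j=1$ vanishes because $\mathbb EY=0$. Replacing the summands one at a time bounds the total variation between the two laws of $\mathcal A\Theta+\xi$ by $r10^{-q}\le1/8$.

**Separation.** Let $\theta_0$ be the midpoint of the two means of $\Theta_{11}$, and put $\gamma=\beta\theta(r-1)/(4q)$. The means are then $\theta_0\pm2\gamma$. By Chebyshev's inequality, $\Theta_{11}$ is within $\gamma$ of its mean except with probability $16q^2/(r-1)\le1/16$.

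Define $\mu_0,\mu_1$ by conditioning on these events. This gives properties 2 and 3. Finally, $w\asymp\beta^2r^2D^{3/2}/q^2$, which gives property 4. ∎

### C.2 Proof of Proposition 5.2

Put $d=d_1+d_2$, $H=\sqrt{rG}$ and $N=2GB$. Note that $r\le H\le G$.

For independent standard Gaussian vectors $g_1,\dots,g_m$ with average $\bar g$, the vectors $y/\sqrt m+g_i-\bar g$ are i.i.d. $N(\mathcal A\Theta/\sqrt m,I)$. It therefore suffices to attain error $C\sqrt H\ell^2\|x\|$ from $O(\ell)$ independent $N(z,I)$ vectors, where $z=\mathcal A\Theta$.

Each step below uses a fresh pair $y'=z+\xi'$ and $y''=z+\xi''$. The phrase *with high probability* means except with probability $e^{-C\ell}$, for as large a constant as needed. We use $O(\ell)$ such events.

#### C.2.1 Factors and a Deterministic Inequality

A *factor* is a matrix $a=(a^U;a^V)\in\mathbb R^{d\times k}$, $k\le r$, with blocks of $d_1$ and $d_2$ rows. Define
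$$M(a,b)=\tfrac12(a^Ub^{V\top}+b^Ua^{V\top}),\qquad q(a,b)=\mathcal AM(a,b),$$
and write $M(a)=M(a,a)$ and $q(a)=q(a,a)$. With $x^\#=\begin{pmatrix}0&x\\x^\top&0\end{pmatrix}$, we have
$$\|M(a,b)\|_N\le\tfrac12\|a\|\|b\|,\quad M(aR,b)=M(a,bR^\top),\quad\langle x,M(a,b)\rangle=\tfrac12\langle x^\#a,b\rangle.$$

Put $\Omega=\sum_i(A_i^\#)^2$ and $|a|_\Omega=\|\Omega^{1/2}a\|$. Then $\operatorname{tr}\Omega\le2G$, and the map $b\mapsto2q(a,b)$ has Hilbert–Schmidt norm $|a|_\Omega$.

Let $P$ project onto the eigenvectors of $\Omega$ with eigenvalue at most $H$. Call $a$ a *tail* if $Pa=a$, and a *head* if $Pa=0$. Heads form a space of dimension at most $2rG/H=2H$. If $a$ is a tail and $\eta$ is a centered Gaussian tail with covariance at most $I$, then
$$|a|_\Omega\le\sqrt H\|a\|,\qquad\mathbb E\|q(a,\eta)\|^2\le|a|_\Omega^2,\qquad\mathbb E|\eta|_\Omega^2\le2H^2.\tag2$$

Define the norm
$$\Phi(v)=\min_E\big\{\|E\|_N+\|v-\mathcal AE\|\big\}=\max_{w\in\mathcal W}\langle w,v\rangle,$$
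where $\mathcal W=\{w:\|w\|\le1,\ \|\mathcal A^*w\|_{op}\le1\}$.

**Lemma C.1.** *Every matrix $\Theta'$ satisfies*
$$\|\Theta'-\Theta\|_N\le2(\|\Theta'\|_N-\|\Theta\|_N)+3\Phi(z-\mathcal A\Theta').$$

*Proof.* First consider the inequality with $\|\cdot\|$ in place of $\Phi$, and let $\Delta=\Theta'-\Theta$. On the cone, it follows from $\|\mathcal A\Delta\|\ge\|\Delta\|_N$ and the triangle inequality. Off the cone,
$$\|\Theta'\|_N-\|\Theta\|_N\ge\|\Delta_\perp\|_N-\|\Delta_\parallel\|_N\ge\tfrac12\|\Delta\|_N.$$
Now apply this version to $\Theta'+E$ and minimize over $E$. ∎

#### C.2.2 Enumerating the Head

For a head $u$, let $J_u$ be the map $\tau\mapsto2q(u,\tau)$ on tails. Let $Q_u$ be $J_u^*$ with each nonzero singular value $s$ replaced by $\min(s,1/s)$. Both $Q_u$ and $J_uQ_u$ are contractions.

The range $\mathcal N_u$ of $I-Q_uJ_u$ is spanned by the right singular vectors of $J_u$ with singular value below $1$, including the kernel.

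A *frame* consists of:

- an integer $k\le r$;
- a diagonal $k\times k$ matrix $\Lambda$ whose entries $\lambda_j$ are powers of $2$ in $[N^{-C},N^C]$;
- a head $u$ with $\dim\mathcal N_u\le CH$, taken from a fixed $N^{-C}$-net of the heads of norm at most $12$;
- a point $\tau_0$ from a fixed $1$-net of the ball of radius $N^C$ in $\mathcal N_u$.

There are at most $e^{CH\ell}$ frames. A *candidate* is a frame together with a vector $\zeta\in\mathbb R^n$. It defines the affine map
$$\tau(y)=Q_u(y-\zeta)+\tau_0.$$
We write $\tau=\tau(z)$, $\eta'=Q_u\xi'$ and $\eta''=Q_u\xi''$.

**Lemma C.2.** *There are a frame, called the true frame, and a tail $\tau^*$ with the following properties. With $a^*=u\Lambda^{-1}+\tau^*\Lambda$ and $\zeta^*=z-J_u\tau^*$,*
$$\|a^*\|^2\le2\|\Theta\|_N+3,\qquad\|\tau^*\Lambda^2\|\le12,\qquad\|\zeta^*-q(u\Lambda^{-1})-q(\tau^*\Lambda)\|\le2.$$
*Moreover, for every $\zeta$ the error $e=\tau-\tau^*$ satisfies*
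$$\max(\|e\|,\|J_ue\|)\le\|\zeta-\zeta^*\|+1.$$

*Proof.* Let $\Theta=U\Sigma V^\top$ have rank $k$. If $k=0$, take the empty frame. Otherwise, a Haar orthogonal matrix $O$ satisfies
$$k^2\le\mathbb E\|\mathcal A(UOV^\top)\|^2\le G/k.$$
Hence $k^2\le\sqrt{kG}\le H$.

*Step 1: weights.* Put $a_0=(U;V)$. The factors $Z$ with $U^\top Z^U=0$ and $V^\top Z^V=0$ form a copy of $\mathbb R^{(d-2k)\times k}$. For such $Z$, compatibility gives
$$\|2q(a_0,Z)\|\ge\|Z^U\|_N+\|Z^V\|_N\ge\|Z\|_N.$$
Write $\|2q(a_0,Z)\|^2=\langle Z,\mathcal GZ\rangle$ on this space. By duality, $\langle Z,\mathcal G^{-1}Z\rangle\le\|Z\|_{op}^2$. Take $S_1,S_2$ from Fact 5, and set $S=2(S_1+I/k)$, so that $\operatorname{tr}S\le4$.

The matrix $S_2$ has at most $k$ eigenvalues above $1/k$. Thus $\mathcal G^{-1}$ is at most the operator $Z\mapsto ZS$ plus a positive operator of rank at most $k^2$. It follows that
$$\|2q(a_0,ZS^{1/2})\|\ge\|Z\|$$
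on a subspace of $\mathbb R^{d\times k}$ of codimension at most $3k^2$.

*Step 2: factorization.* Put $\Sigma'=\Sigma+I/(rG)$, and diagonalize
$$4\Sigma'^{-1/2}S\Sigma'^{-1/2}=O\operatorname{diag}(s_j)O^\top.$$
The $s_j$ lie in $[N^{-C},N^C]$. Let $a=a_0\Sigma'^{1/2}O$, and let $\lambda_j$ be the power of $2$ in $[\sqrt{s_j},2\sqrt{s_j})$. Then $M(a)=U\Sigma'V^\top$ and $\|a\|^2=2\operatorname{tr}\Sigma'$.

The matrix $R=\Sigma'^{1/2}O\operatorname{diag}(\sqrt{s_j})$ satisfies $RR^\top=4S$. Therefore $\|a\Lambda\|^2\le32\operatorname{tr}S\le12^2$. By Step 1, we also have $\|2q(a\Lambda,Z)\|\ge2\|Z\|$ on a subspace of codimension at most $3H$.

*Step 3: removing the tail.* Let $u$ be the net point nearest to $(I-P)a\Lambda$, and put $\tau^*=Pa\Lambda^{-1}$. We have
$$q(a^*)=q(u\Lambda^{-1})+J_u\tau^*+q(\tau^*\Lambda).$$
For a fine enough net, $a^*$ is close to $a$ and the three displayed bounds of the lemma follow.

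By (2), $|a\Lambda-u|_\Omega^2\lesssim H$. So the map $2q(a\Lambda-u,\cdot)$ has $O(H)$ singular values above $1$. Together with Step 2, this gives $\dim\mathcal N_u\lesssim H$.

Choose $\tau_0$ within distance $1$ of $(I-Q_uJ_u)\tau^*$. Then $e$ equals $Q_u(\zeta^*-\zeta)$ plus a vector of $\mathcal N_u$ of norm at most $1$. This proves the last claim. ∎

#### C.2.3 A List for the Quadratic Remainder

Let $\Lambda_\varepsilon$ be $\Lambda$ with every entry satisfying $\lambda_j^2>1/\varepsilon$ set to zero. For the true frame,
$$\|\tau^*(\Lambda-\Lambda_\varepsilon)\|^2\le\varepsilon\|\tau^*\Lambda^2\|^2\le144\varepsilon.\tag3$$

**Lemma C.3.** *From $O(\ell)$ copies one can construct a list of at most $e^{CH\ell^2}$ candidates. With high probability, one of them has the true frame and $\|\zeta-\zeta^*\|\lesssim\sqrt H\ell$.*

*Proof.* Start with all frames, $\zeta=0$, and $\varepsilon=N^C\ge\|\zeta^*\|$. While $\varepsilon\ge C\sqrt H\ell$, draw a fresh pair. For each candidate, form the set $\mathcal Z$ of vectors
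$$q(u\Lambda^{-1})+q\big((\tau(y')-f)\Lambda_\varepsilon,(\tau(y'')-f)\Lambda_\varepsilon\big)+q(f'),$$
where $f,f'$ are tails with $\|f\|\le2\varepsilon$ and $\|f'\|^2\le144\varepsilon$.

If $\mathcal Z$ has an $\varepsilon/4$-net of size at most $e^{CH\ell}$, replace $\zeta$ by the points of such a net. Otherwise discard the candidate. Then halve $\varepsilon$. There are $O(\ell)$ stages, which gives the size bound.

Suppose a candidate has the true frame and $\|\zeta-\zeta^*\|\le\varepsilon$. We show that with high probability it has a successor with error at most $\varepsilon/2$.

*The set $\mathcal Z$ is close to $\zeta^*$.* Take $f=e$ and $f'=\tau^*(\Lambda-\Lambda_\varepsilon)$, as Lemma C.2 and (3) permit. The resulting point differs from $q(u\Lambda^{-1})+q(\tau^*\Lambda)$ by
$$q(\tau^*\Lambda_\varepsilon^2,\eta'+\eta'')+q(\eta'\Lambda_\varepsilon^2,\eta'').$$
By (2) and Fact 1, with high probability
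$$|\eta'\Lambda_\varepsilon^2|_\Omega+|\eta''\Lambda_\varepsilon^2|_\Omega\lesssim H\sqrt\ell/\varepsilon\le\sqrt{H\ell},$$
and the difference above has norm $O(\sqrt H\ell)$. So $\mathcal Z$ is within $\varepsilon/4$ of $\zeta^*$.

*The set $\mathcal Z$ has a small net.* Up to a translation, its elements are
$$-q\big((2\tau^*+2e+\eta'+\eta'')\Lambda_\varepsilon^2,f\big)+q(f\Lambda_\varepsilon)+q(f').$$
Since $\|e\Lambda_\varepsilon^2\|\le2$, the linear map of $f$ here has Hilbert–Schmidt norm $O(\sqrt{H\ell})$. It contributes $O(\varepsilon\sqrt{H\ell})$ to the Gaussian width.

The other two terms apply $q$ to tails of squared norm $O(\varepsilon)$. Since $\sum_i(PA_i^\#P)^2\preceq HI$, Fact 3 bounds their contribution by
$$C\varepsilon\,\mathbb E\Big\|\sum_i\xi_iPA_i^\#P\Big\|_{op}\lesssim\varepsilon\sqrt{H\ell}.$$
Fact 2 now supplies the required net. ∎

#### C.2.4 Selecting a Candidate

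Condition on a successful list. Put $\Lambda_\circ=\Lambda_{\sqrt H}$, with pseudoinverse $\Lambda_\circ^+$, and $\Gamma=\operatorname{diag}(\min(1,\sqrt H\lambda_j^2))$. Define
$$\rho(y)=y-\zeta-J_u\tau(y),\qquad b(y)=u\Lambda_\circ^++\tau(y)\Lambda_\circ,$$
$$v(y',y'')=\zeta-q(u\Lambda_\circ^+)-q\big(\tau(y')\Lambda_\circ,\tau(y'')\Lambda_\circ\big).$$
Using a fresh pair, select the candidate that minimizes
$$F(y',y'')=\langle\rho(y'),\rho(y'')\rangle+\langle\tau(y')\Gamma,\tau(y'')\Gamma\rangle+\sqrt H\big[\langle b(y'),b(y'')\rangle+3\Phi(v(y',y''))\big].$$
With one more fresh pair, output $\hat\Theta=M(b(y'),b(y''))$. (If the list is empty, output $0$.)

Write $\rho,b,v,F_0$ for the values at $y'=y''=z$, and put $Z^2=\|\rho\|^2+\|\tau\Gamma\|^2$. Note that
$$\sqrt H\|\tau\Lambda_\circ^2\|\le Z,\qquad\|b\Lambda_\circ\|\le12+Z/\sqrt H.\tag4$$

**Lemma C.4.** *Every candidate satisfies*
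$$\sqrt H\|M(b)-\Theta\|_N+Z^2/2\le F_0-2\sqrt H\|\Theta\|_N+CH.$$
*The candidate of Lemma C.3 has $Z^2\lesssim H\ell^2$ and $F_0\le2\sqrt H\|\Theta\|_N+CH\ell^2$.*

*Proof.* Let $\bar\tau$ retain the columns of $\tau$ on which $\Lambda_\circ$ vanishes. Then $\|\bar\tau\|\le Z$, and
$$z-q(b)=\rho+2q(u,\bar\tau)+v.$$
Thus $\Phi(z-q(b))\le13Z+\Phi(v)$. The first claim follows from Lemma C.1, the bound $2\|M(b)\|_N\le\|b\|^2$, and $39\sqrt HZ\le Z^2/2+CH$.

For the candidate of Lemma C.3, both $e$ and $\rho=\zeta^*-\zeta-J_ue$ have norm $O(\sqrt H\ell)$. Also $\|\tau\Gamma\|\le12\sqrt H+\|e\|$. This bounds $Z$. Since $\|a^*\Lambda_\circ\|\le24$,
$$\|b\|^2\le\|a^*\|^2+48\|e\|+\|e\|^2/\sqrt H\le2\|\Theta\|_N+C\sqrt H\ell^2.$$
Up to a vector of norm $O(\sqrt H\ell)$, the vector $v$ equals
$$q\big(u(\Lambda^{-1}-\Lambda_\circ^+)\big)+q\big(\tau^*(\Lambda-\Lambda_\circ)\big)-2q(\tau^*\Lambda_\circ^2,e)-q(e\Lambda_\circ).$$
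Apply $\Phi(q(a,a'))\le\|a\|\|a'\|/2$ to each term, using (3) for the second. This gives
$$\Phi(v)\lesssim\sqrt H\ell+\|e\|+\|e\|^2/\sqrt H\lesssim\sqrt H\ell^2.\qquad∎$$

**Lemma C.5.** *With high probability, every candidate in the list satisfies*
$$|F(y',y'')-\langle\xi',\xi''\rangle-F_0|\le Z^2/4+CH\ell^2.$$

*Proof.* Expand the three inner products, and use
$$|\Phi(v(y',y''))-\Phi(v)|\le\Phi\big(q(\tau\Lambda_\circ^2,\eta'+\eta'')\big)+\Phi\big(q(\eta'\Lambda_\circ^2,\eta'')\big).$$

*Step 1: terms of degree one in the noise.* By (4), those arising from the inner products are centered Gaussians with standard deviation $O(Z+\sqrt H)$. By (2) and (4), the term $\sqrt H\Phi(q(\tau\Lambda_\circ^2,\eta'+\eta''))$ has mean $O(\sqrt HZ)$ and Lipschitz constant $O(Z)$.

Fact 1 and a union bound over the list bound all these terms by
$$C\sqrt H\ell\,(Z+\sqrt H)\le Z^2/4+CH\ell^2.$$

*Step 2: bilinear terms on a net.* The set $\sqrt r\mathcal A^*\mathcal W$ has Gaussian width at most $\sqrt{rG}=H$. By Fact 2, there is $\mathcal W_0\subset\mathcal W$ of size at most $e^{CH}$ with $\mathcal W\subset\mathcal W_0+\mathcal W'$, where
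$$\mathcal W'=\{w\in2\mathcal W:\ r\|\mathcal A^*w\|^2\le H\}.$$
For $w\in\mathcal W_0$, consider the four bilinear forms
$$\xi'^\top[(I-J_uQ_u)^2-I]\xi'',\qquad\langle\eta'\Gamma,\eta''\Gamma\rangle,$$
$$\sqrt H\langle\eta'\Lambda_\circ^2,\eta''\rangle,\qquad\sqrt H\langle w,q(\eta'\Lambda_\circ^2,\eta'')\rangle.$$
For fixed $(k,\Lambda)$, each equals $\xi'^\top\Psi_{u,w}\xi''$, with $\|\Psi_{u,w}\|_{op}\lesssim1$ and $\Psi_{0,w}=0$.

By Fact 6 applied to the symmetric dilation of $J_u$, both $Q_u$ and $J_uQ_u$ are Lipschitz functions of $J_u$ in Hilbert–Schmidt norm. Hence
$$\|\Psi_{u,w}-\Psi_{\tilde u,\tilde w}\|_{HS}\lesssim|u-\tilde u|_\Omega+\sqrt r\|\mathcal A^*(w-\tilde w)\|,\qquad\|\Psi_{u,w}\|_{HS}\lesssim\sqrt G.$$
The set $\{\Omega^{1/2}u:\|u\|\le12\}$ has width $O(H)$. So the pairs $(u,w)$ have $s$-nets of size $e^{CH^2/s^2}$ in the distance on the right.

Chain through these nets at the scales $s=2^{-i}\sqrt G$, stopping at the first $s\le\sqrt H$. There are at most $e^{Cr\ell}$ choices of $(k,\Lambda)$. By Fact 1 with $p=C(H^2/s^2+r\ell)$, the roots and the links at each scale contribute $O(s\sqrt p+p)=O(H\ell)$.

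The final links, to the pairs themselves, number at most $e^{CH\ell}$ and have Hilbert–Schmidt norm $O(\sqrt H)$. They also contribute $O(H\ell)$. There are $O(\ell)$ scales, so all four forms are $O(H\ell^2)$ uniformly.

*Step 3: the remainder $\mathcal W'$.* Fix $(k,\Lambda,u)$ and put
$$Y=\sup_{w\in\mathcal W'}\|P(\mathcal A^*w)^\#\eta'\|.$$
Given $\xi'$, the variable $\sqrt H\sup_{w\in\mathcal W'}\langle w,q(\eta'\Lambda_\circ^2,\eta'')\rangle$ has mean at most $2|\eta'|_\Omega$. Its Lipschitz constant in $\xi''$ is at most $Y$.

To bound $\mathbb EY$, let $\mathcal R=(I+(r/H)\mathcal A\mathcal A^*)^{-1/2}$. Each $w\in\mathcal W'$ equals $\mathcal R\tilde w$ with $\|\tilde w\|^2\le5$. The Gaussian linear map $\mathcal T:\tilde w\mapsto P(\mathcal A^*\mathcal R\tilde w)^\#\eta'$ satisfies
$$\mathbb E\|\mathcal T\tilde w\|^2\le2r\|\mathcal A^*\mathcal R\tilde w\|^2\le2H\|\tilde w\|^2,\qquad\mathbb E\|\mathcal T^*f\|^2\le|Pf|_\Omega^2\le H\|f\|^2.$$
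Fact 3 gives $\mathbb EY\lesssim\sqrt{H\ell}$.

As functions of $\xi'$, the variables $Y$ and $|\eta'|_\Omega$ have Lipschitz constants at most $2$ and $\sqrt H$. Apply Fact 1 with $p=CH\ell$, which allows a union bound over $(k,\Lambda,u)$. We obtain $Y\lesssim\sqrt{H\ell}$ and $|\eta'|_\Omega\lesssim H\sqrt\ell$. The remainder is then $O(|\eta'|_\Omega+Y\sqrt p)=O(H\ell)$. ∎

#### C.2.5 Completing the Proof

The term $\langle\xi',\xi''\rangle$ is the same for every candidate. Compare the selected candidate with that of Lemma C.3. Lemmas C.4 and C.5 give
$$\sqrt H\|M(b)-\Theta\|_N+Z^2/4\lesssim H\ell^2.$$
Thus $|\langle x,M(b)-\Theta\rangle|\lesssim\sqrt H\ell^2\|x\|$, and $\|b\Lambda_\circ\|\lesssim\ell$ by (4).

For the last fresh pair,
$$2\langle x,\hat\Theta-M(b)\rangle=\langle x^\#b\Lambda_\circ,\eta'+\eta''\rangle+\langle x^\#\eta'\Lambda_\circ^2,\eta''\rangle.$$
The first term is Gaussian with standard deviation $O(\ell\|x\|)$. The second is a bilinear form with Hilbert–Schmidt norm at most $\sqrt{2r/H}\,\|x\|\le\sqrt2\|x\|$. By Fact 1, their sum is $O(\ell^{3/2}\|x\|)$ with high probability. This completes the proof. ∎

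## Appendix D. Technical Lemmas

We use the following known results. Facts 1 and 2 follow from Vershynin (2018), and Facts 3 and 4 are in Tropp (2015).

**Fact 1 (Gaussian concentration).** Let $p\ge1$. Each of the following holds with probability at least $1-e^{-p}$.

- An $s$-Lipschitz function of a standard Gaussian vector exceeds its mean by at most $Cs\sqrt p$.
- A centered Gaussian vector $g$ has $\|g\|^2\lesssim p\,\mathbb E\|g\|^2$.
- For independent standard Gaussian vectors, $|\xi'^\top\Psi\xi''|\lesssim\sqrt p\,\|\Psi\|_{HS}+p\|\Psi\|_{op}$.

**Fact 2 (Sudakov).** A set $\mathcal S$ of Gaussian width $\mathbb E\sup_{x\in\mathcal S}\langle\xi,x\rangle\le w$ has an $s$-net of size at most $\exp(Cw^2/s^2)$.

**Fact 3 (Gaussian matrices).** If a centered Gaussian $m_1\times m_2$ matrix $Z$ has $\mathbb EZZ^\top\preceq vI$ and $\mathbb EZ^\top Z\preceq vI$, then $\mathbb E\|Z\|_{op}\le\sqrt{2v\log(m_1+m_2)}$.

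**Fact 4 (Matrix Chernoff).** Consider $n$ i.i.d. positive semidefinite $m\times m$ matrices with mean $I$ and norm at most $s$. Their average dominates $I/2$ except with probability at most $me^{-n/(8s)}$.

**Fact 5 (Noncommutative little Grothendieck inequality).** Suppose a positive semidefinite quadratic form on real rectangular matrices is at most $\|Z\|_{op}^2$. Then it is at most
$$2\operatorname{tr}(ZS_1Z^\top)+2\operatorname{tr}(Z^\top S_2Z)$$
for some positive semidefinite $S_1,S_2$ of trace at most $1$. This is the Pisier–Haagerup theorem (Pisier, 2012, Section 8), after padding to square matrices. The factor $2$ comes from complexification.

**Fact 6.** If $f:\mathbb R\to\mathbb R$ is $s$-Lipschitz and $X,Y$ are symmetric, then $\|f(X)-f(Y)\|_{HS}\le s\|X-Y\|_{HS}$. This follows by expanding both sides in the two eigenbases.
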